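# A THRESHOLD AT 45 DEGREES FOR DESCENT METHODS WITH AN ANGLE TEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Descent methods are considered whose search directions must lie within a fixed angle $\theta$ of the negative gradient. On strongly convex functions with condition number $\kappa$, steepest descent needs order $\kappa$ iterations to halve the error. For line searches accurate to any fixed positive tolerance, it is shown that this order can be improved if $\theta>45^\circ$ and cannot be improved if $\theta<45^\circ$. The negative result holds in two variables and for every choice of directions, even one made with complete knowledge of the function. For exact searches it persists in three variables when $\theta\le1^\circ$. Finally, for any $\theta<90^\circ$, no deterministic first-order rule with exact searches has a dimension-free rate on smooth convex functions in terms of the initial distance to the minimum.

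## I. INTRODUCTION

A standard way to make a minimization method converge is to keep its search directions away from orthogonality with the gradient [2,3]. Messerli [1] built hybrids of steepest descent and conjugate gradients on this principle, with a design parameter fixing the permitted angle. That paper asks how much overall improvement such modifications can bring, and how the choice of directions interacts with the search procedure. We study these questions for all methods that obey the angle test.

Existing bounds are of a different kind. The exact rate of de Klerk, Glineur and Taylor [4] describes the worst direction in the permitted cone, and deteriorates as the cone widens. The examples of Das Gupta et al. [5] concern particular conjugate gradient formulae. The lower bound of order $\sqrt\kappa$ in [6] rests on lack of information in high dimension. Without an angle test, that order is attained using exact line searches [7].

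Other results suggest that very little freedom might suffice for an improvement. Prescribed step lengths along the gradient already give an order close to $\kappa^{0.786}$ [8,9], and the zigzag of steepest descent on quadratics [10] is easily disrupted [11].

We show that a narrow cone permits no improvement in order, and that the dividing angle is $45^\circ$ when the search has a positive tolerance. The obstruction is geometric. It applies equally to safeguarded conjugate gradient, quasi-Newton, Newton and random directions. In Messerli's algorithms $A_1(\beta)$ and $A_3(\beta)$ the design parameter is $\beta=\cos^2\theta$, so the threshold is $\beta=1/2$.

Section II states the main theorem and gives the algorithms. Section III constructs the functions on which every choice of directions is slow.

## II. ALGORITHMS: DESCRIPTIONS AND BOUNDS

Let $\mathcal F_\kappa$ be the class of $\mu$-strongly convex functions $f:R^n\to R$, with $n$ arbitrary, whose gradient $g$ is $L$-Lipschitz, where $L/\mu\le\kappa$. Write $x^*$ for the minimizer and $f^*=f(x^*)$. For $0<\theta<\pi/2$, put $\gamma=\cos\theta$ and

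$$P_\gamma(x)=\{p\ne0 \mid \langle p,g(x)\rangle\le-\gamma\|p\|\,\|g(x)\|\}.\tag{1}$$

Directions in $P_\gamma(x)$ are called *admissible*. Fix a tolerance $\eta\in[0,1/2]$.

**Iterative form** At a nonstationary point $x_i$:

(i) A direction $p_i\in P_\gamma(x_i)$ is chosen. Let $\lambda^*$ minimize $f(x_i+\lambda p_i)$.

(ii) The search returns some point $x_{i+1}=x_i+\lambda p_i$ satisfying

$$|\lambda-\lambda^*|\le\eta\lambda^*,\qquad f(x_i)-f(x_{i+1})\ge(1-\eta)\,[f(x_i)-f(x_i+\lambda^*p_i)].\tag{2}$$

The case $\eta=0$ is the exact search of [1]. An exact search lowers $f$ by at least $\gamma^2\|g(x_i)\|^2/(2L)$, so in all cases

$$f(x_i)-f(x_{i+1})\ge\gamma^2\|g(x_i)\|^2/(4L).\tag{3}$$

For $p_i=-g(x_i)$, both bounds hold with $1$ in place of $\gamma$.

Let $N(\kappa)$ be the least number of iterations with the following property. For every $f\in\mathcal F_\kappa$ and every $x_0$, directions can be chosen so that $f-f^*$ is halved within that many iterations, whichever points satisfying (2) are returned. The choice may use the past iterates and complete knowledge of $f$. Let $N_2(\kappa)$ be the same quantity for functions of two variables.

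**Theorem 1** Fix $\theta$ and $\eta\in(0,1/2]$. There are constants $c,C>0$ such that, for all sufficiently large $\kappa$:

(a) If $\theta<\pi/4$, then $c\kappa\le N_2(\kappa)\le N(\kappa)\le2\kappa$.

(b) If $\theta>\pi/4$, then $N_2(\kappa)\le C\log^2\kappa$ and $N(\kappa)\le\kappa\exp(-c\sqrt{\log\kappa})$.

Part (b) also holds for $\eta=0$.

The upper bound in (a) is given by steepest descent, which multiplies $f-f^*$ by at most $1-1/(2\kappa)$ at each iteration. The lower bound follows from Theorem 2 below. Part (b) follows from Propositions 1 and 2.

For the rest of this section, normalize $L=1$ and $\mu=1/\kappa$, and put $\Delta=f(x_0)-f^*$. The first two algorithms assume $\theta>\pi/4$ and use the angle

$$\omega=2\theta-\pi/2>0,\qquad\text{so that}\qquad(\pi/2-\theta)+\omega=\theta.$$

They stop as soon as $f-f^*\le\Delta/2$. Until then,

$$\Delta<\|x-x^*\|^2\le2\kappa\Delta,\qquad\|g(x)\|^2>\Delta/\kappa.\tag{4}$$

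**Algorithm $B_1$** (two variables) Take $x^*=0$, and repeat the following round. Let $A$ be the line through the current point $x$ perpendicular to $x$. Search along $A$ for as long as one of its two directions is admissible, ending at a point $x'$. If $-x'$ is admissible there, search along it.

**Proposition 1** Algorithm $B_1$ stops within $O(\log^2\kappa)$ iterations.

Proof: Each search along $A$ at least halves $f-\min_Af$, which is initially at most $\Delta$. While a direction of $A$ is admissible, this difference exceeds $\gamma^2\Delta/(2\kappa)$, by (4). A round therefore has $O(\log\kappa)$ iterations.

At $x'$ the gradient makes an angle greater than $\theta$ with $A$, so it lies within $\pi/2-\theta$ of $x$ or of $-x$. Suppose the angle between $x'$ and $x$ is at most $\omega$. Then $g(x')$ lies within $\theta$ of $x'$ or of $-x'$. The second case is impossible because $\langle g(x'),x'\rangle>0$. Hence $-x'$ is admissible. That ray contains $x^*$, so by (2) the algorithm stops.

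Every other round ends with $\|x'\|\ge\|x\|/\cos\omega$. By (4), there are only $O(\log\kappa)$ such rounds. ∎

In more variables we use the Lipschitz (Pasch–Hausdorff) envelopes of $f$ at several slopes. Let $J$ be the largest integer such that

$$(5Q/\gamma^2)^J\le\kappa,\qquad\text{where }Q=(\cos\omega)^{-2J}.\tag{5}$$

For large $\kappa$, $J$ is of order $\sqrt{\log\kappa}$. Put $\sigma^2=\Delta/(32\kappa)$, and for $j=0,\dots,J$ define

$$\rho_j=\sigma(\cos\omega)^{j-J},\qquad M_j(x)=\min_y\,[f(y)+\rho_j\|y-x\|],\qquad E_j=f-M_j\ge0.$$

Let $y_j=y_j(x)$ be the minimizing point, and let $q_j=g(y_j)$. The optimality condition reads

$$x-y_j=a_jq_j,\quad a_j\ge0,\quad\|q_j\|\le\rho_j,\quad\text{with }\|q_j\|=\rho_j\text{ if }a_j>0.\tag{6}$$

In particular $q_j\neq0$ when $x\ne x^*$. Call $x$ *$j$-aligned* if the angle between $g(x)$ and $q_j$ is at most $\pi/2-\theta$. If $x$ is not $j$-aligned, the angle between $-g(x)$ and $q_j$ is less than $\pi/2+\theta$. Some admissible $p$ then satisfies $\langle p,q_j\rangle\ge0$.

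**Algorithm $B_2$** Repeat the following cycle.

- Step 1: If $\|g(x)\|>\rho_0$, search along $-g(x)$ and end the cycle. Otherwise set $j=0$ and $m=1$.
- Step 2: If $E_{j+1}(x)\ge mQ\sigma^2$, search along $-q_{j+1}(x)$ and end the cycle.
- Step 3: Increase $j$ by one. Until $x$ is $j$-aligned, search along admissible directions with $\langle p,q_j(x)\rangle\ge0$, adding one to $m$ for each search. Return to Step 2.

**Proposition 2** Algorithm $B_2$ is well defined, uses only admissible directions, and stops within $129\kappa/Q$ iterations.

Proof: The point is $j$-aligned whenever Step 2 is entered. For $j=0$, this holds because $\|g(x)\|\le\rho_0$ gives $y_0=x$.

If the test in Step 2 succeeds, then $a_{j+1}>0$. Monotonicity of $g$ and (6) give

$$\langle q_j-q_{j+1},\,a_{j+1}q_{j+1}-a_jq_j\rangle\ge0.$$

Also $a_j\langle q_j-q_{j+1},q_j\rangle\ge0$, since either $a_j=0$ or $\|q_j\|>\|q_{j+1}\|$. It follows that $\langle q_j,q_{j+1}\rangle\ge\rho_{j+1}^2$. The angle between $q_j$ and $q_{j+1}$ is thus at most $\omega$, and $-q_{j+1}$ is admissible. Its ray contains $y_{j+1}$, so the search lowers $f$ by at least $E_{j+1}(x)/2$.

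For Step 3, convexity and (6) give, for all $y$ and $x'$,

$$f(y)+\rho_j\|y-x'\|\ge f(y_j)+\langle q_j,x'-y_j\rangle=M_j(x)+\langle q_j,x'-x\rangle.$$

Thus $M_j$ does not decrease during Step 3. By (3) and (4), each search there lowers $E_j$ by at least $\gamma^2\sigma^2/4$. Since $E_j<mQ\sigma^2$ on entry, Step 3 multiplies $m$ by at most $5Q/\gamma^2$. Hence $m\le(5Q/\gamma^2)^j$, and (5) gives $mQ\le\kappa$ for $j\le J-1$.

On the other hand, taking $y=x^*$ in the definition of $M_J$ shows that

$$E_J(x)\ge\Delta/2-\sigma\sqrt{2\kappa\Delta}=8\kappa\sigma^2.$$

The test in Step 2 therefore succeeds at $j=J-1$ at the latest.

A cycle consequently has at most $\kappa/Q$ searches. A completed cycle of $\ell$ searches lowers $f$ by at least $\ell Q\sigma^2/4$. This includes a cycle ending in Step 1, since $\rho_0^2=Q\sigma^2$. The completed cycles thus contain at most $4\Delta/(Q\sigma^2)=128\kappa/Q$ searches, and an unfinished one adds at most $\kappa/Q$. ∎

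**Remark 1** Algorithms $B_1$ and $B_2$ show that good directions exist, but they use information that a practical method lacks. The next algorithm needs only gradients, $L$ and $\mu$. It adds a sequence-breaking test to an accelerated scheme of the type in [7], and its analysis uses Nesterov's usual potential.

**Algorithm $B_3$** (exact searches, any $\theta$) Put $\tau=\sqrt\mu$, $z=x_0$ and $U=\|g(x_0)\|^2/\mu$. Repeat:

- Step 1: If $z-x$ is admissible, search along it.
- Step 2: Let $g=g(x)$. If $\langle g,x-z\rangle\le U/2$, replace $z$ by $(1-\tau)z+\tau(x-g/\mu)$ and $U$ by $(1-\tau/2)U$. Otherwise keep $z$ and replace $U$ by $U-\|g\|^2/2$.
- Step 3: Search along $-g$.

**Proposition 3** For $0<\varepsilon\le1/2$, Algorithm $B_3$ attains $f-f^*\le\varepsilon\Delta$ within $O\big((\gamma^2\kappa+\sqrt\kappa)\log(\kappa/\varepsilon)\big)$ iterations, with an absolute constant.

Proof: Let $V=f(x)-f^*+\frac\mu2\|z-x^*\|^2$. Initially $V\le U\le2\kappa\Delta$, and we show that $V\le U$ persists. Step 1 does not increase $V$, and Step 3 lowers $f$ by at least $\|g\|^2/2$.

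In the first alternative of Step 2, the new point $z^+$ satisfies

$$\tfrac\mu2\|z^+-x^*\|^2\le(1-\tau)\tfrac\mu2\|z-x^*\|^2+\tau\tfrac\mu2\|x-x^*\|^2-\tau\langle g,x-x^*\rangle+\tau(1-\tau)\langle g,x-z\rangle+\tfrac12\|g\|^2.$$

Since $\langle g,x-x^*\rangle\ge f(x)-f^*+\frac\mu2\|x-x^*\|^2$, the value after Step 3 satisfies $V^+\le(1-\tau)V+\tau U/2\le U^+$.

In the second alternative $V^+\le U^+$ is immediate. No search was made in Step 1, since it would have given $\langle g,x-z\rangle=0$. Therefore

$$U/2<\gamma\|g\|\,\|x-z\|\le2\gamma\|g\|\sqrt{U/\mu},$$

and $U^+\le(1-1/(32\gamma^2\kappa))U$. The two contraction factors for $U$ give the result. ∎

## III. LOWER BOUNDS

The first two examples come from piecewise linear models

$$\Phi(s,z)=s+\varphi(z),\qquad(s,z)\in R\times R^m,$$

with $\varphi$ convex and Lipschitz. The iterates descend slowly in $s$ while $z$ is confined to a compact set. Cyclic patterns are familiar from Powell's counterexamples [12]. Here the pattern must withstand every admissible change of direction. Two lemmas transfer it from $\Phi$ to $\mathcal F_\kappa$.

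**Lemma 1** Let a ball $\Omega\subset R^{1+m}$ and $\varepsilon>0$ be given. There is a constant $C$ such that, for every sufficiently small $\delta>0$, some $F\in\mathcal F_{C/\delta}$, homogeneous of degree two, has the following property. The function

$$G(s,z)=[F(1+\delta s,\delta z)-\tfrac12]/\delta$$

satisfies $|G-\Phi|\le\varepsilon$ on $\Omega$.

Proof: Let $\psi$ be the convolution of

$$\max\{\varphi(z)+\alpha\|z\|^2,\ 2\alpha\|z\|^2-b\}$$

with a smooth even probability density of small compact support. Take $\alpha>0$ small and $b$ large, so that $|\psi-\varphi|\le\varepsilon/2$ on the projection of $\Omega$. The Hessian $H$ of $\psi$ is bounded and satisfies $H\ge2\alpha I$. Outside a compact set, $\psi$ equals $2\alpha\|z\|^2$ plus a constant.

Define

$$F(t,x)=t^2/2+\delta t^2\psi(z),\qquad z=x/(\delta t).$$

Near points with $t=0$ and $x\ne0$ this is a fixed quadratic form. So $F$ extends to a homogeneous $C^1$ function that is smooth away from the origin. Its second derivatives are

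$$F_{xx}=H/\delta,\qquad F_{xt}=\nabla\psi-Hz,\qquad F_{tt}=1+\delta\,[2\psi-2\langle\nabla\psi,z\rangle+\langle z,Hz\rangle].$$

Both $F_{xt}$ and the bracket are bounded independently of $z$ and $\delta$. For small $\delta$, the Hessian of $F$ therefore lies between $\frac12I$ and a constant times $I/\delta$. Finally,

$$G(s,z)=s+\delta s^2/2+(1+\delta s)^2\psi\big(z/(1+\delta s)\big),$$

which tends to $s+\psi(z)$ uniformly on $\Omega$ as $\delta\to0$. ∎

Let $K\subset R^m$ be compact. A *model step* is a triple $(z,p,y)$ in which $z\in K$, $p$ is a unit vector within angle $\theta$ of $-g$ for some $g\in\partial\Phi(0,z)$, and $y$ minimizes $\Phi$ on the ray from $(0,z)$ in direction $p$.

**Lemma 2** Suppose that on each such ray the minimizers of $\Phi$ form a nonempty bounded set. For each $\zeta>0$ there are $\Omega$ and $\varepsilon$ with the following property. Let $G$ be differentiable and strongly convex, with $|G-\Phi|\le\varepsilon$ on $\Omega$. Let $z\in K$, let $p$ be a unit vector admissible for $G$ at $(0,z)$, and let $y$ minimize $G$ on that ray. Then $(z,p,y)$ lies within $\zeta$ of a model step.

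Proof: We use [13, Theorem 24.5]: if finite convex functions $G_j$ converge pointwise to $\Phi$ and $u_j\to u$, then $\partial G_j(u_j)$ eventually lies in any given neighborhood of $\partial\Phi(u)$.

If the lemma fails, there are functions $G_j\to\Phi$, uniformly on compact sets, with offending triples $(z_j,p_j,y_j)$. Along a subsequence, $z_j\to z$, $p_j\to p$ and $\nabla G_j(0,z_j)\to g\in\partial\Phi(0,z)$. The first coordinate of $g$ is $1$, so $g\ne0$ and $p$ is within $\theta$ of $-g$.

The restrictions to the rays converge locally uniformly to a convex function with a nonempty bounded set of minimizers. Hence the $y_j$ are bounded, and their limit points minimize $\Phi$ on the limiting ray. A further subsequence thus converges to a model step, a contradiction. ∎

The lemmas are applied as follows, with $\delta=C/\kappa$. Call $z=x/(\delta t)$ the *position* of a point $(t,x)$ with $t>0$. By homogeneity,

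$$F\big(t(1+\delta s),\,t\delta z\big)=t^2\big[\tfrac12+\delta G(s,z)\big].$$

This change of variables is a similarity, so it preserves (1) and (2). A step for $F$ from position $z$ is therefore a step for $G$ from $(0,z)$ to some $(s',z')$, and the new position is $z'/(1+\delta s')$.

Suppose that all steps starting in $K$ end with $s'$ bounded and $z'$ in a compact subset of the interior of $K$, both independently of $\delta$. Enlarge $\Omega$ to contain these steps. For small $\delta$ the position then stays in $K$, and each step multiplies $F$ by $1-O(\delta)$. Since $\min F=0$, the iterates for $f=F$ satisfy

$$f(x_i)-f^*\ge(1-C'/\kappa)^i\,[f(x_0)-f^*]\qquad\text{for all }i,\tag{7}$$

where $C'$ does not depend on $\kappa$.

**Theorem 2** Let $\theta<\pi/4$ and $\eta>0$. For every large $\kappa$ there exist $f\in\mathcal F_\kappa$ on $R^2$, a search procedure satisfying (2), and an open cone of starting points, such that (7) holds for every choice of admissible directions.

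Proof: Put $h=\tan(\pi/4-\theta)\in(0,1)$, and take

$$\varphi(z)=(|z|-1)_++h^{-1}(|z|-2)_+,\qquad K=\{1+\zeta\le|z|\le2-\zeta\},$$

with $\zeta<1/4$ to be chosen. The model is a trough with a flat floor, banks of slope one, and steeper outer walls.

By symmetry, consider $z\in K$ with $z>0$. The gradient of $\Phi$ is $(1,1)$, so the admissible directions are the positive multiples of $(-a,-1)$ with $h\le a\le1/h$. Along such a ray,

$$\frac{d}{d\lambda}\Phi(-a\lambda,\,z-\lambda)=-a-\varphi'(z-\lambda).$$

This is at most $-a$ while $z-\lambda>-1$, and at least $1$ once $z-\lambda<-2$. Every model step therefore ends on the opposite bank, with $z-\lambda\in[-2,-1]$ and $2\le\lambda\le4$. It lowers $\Phi$ by at least $2a\ge2h$.

Apply Lemmas 2 and 1 with $\varepsilon\le\zeta$. The exact minimizer of $G$ on an admissible ray has its $z$-coordinate in $[-2-\zeta,-1+\zeta]$. Let the search return the nearest point of the ray whose $z$-coordinate lies in $[-2+2\zeta,-1-2\zeta]$.

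This changes the $z$-coordinate by at most $3\zeta$. It therefore moves the point, and changes $G$, by $O(\zeta)$, with constants depending only on $h$. The exact step has length at least $2-O(\zeta)$ and lowers $G$ by at least $2h-O(\zeta)$. So (2) holds for small $\zeta$. The returned point has bounded $s'$, and $z'$ lies in a compact subset of the interior of $K$. Hence (7) follows. ∎

This completes the proof of Theorem 1.

**Remark 2** These steps also pass the usual line search tests. In the model, the derivatives at the two ends of a step are $-(1+a)$ and $1-a$, and

$$\frac{|1-a|}{1+a}\le\frac{1-h}{1+h}=\tan\theta.$$

The ratio of the actual decrease to the linear prediction is at least $h/4-O(\zeta)$. By the theorem quoted in Lemma 2, the gradient of $G$ approaches that of $\Phi$ at both ends. For small $\zeta$ and $\varepsilon$, the strong Wolfe conditions thus hold with any given $c_1\le h/5$ and $c_2>\tan\theta$. The common choice $c_1=10^{-4}$, $c_2=0.9$ is covered for all $\theta\le41^\circ$.

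The next example uses no error in the search.

**Theorem 3** Let $\theta\le1^\circ$ and $\eta=0$. For every large $\kappa$ there exist $f\in\mathcal F_\kappa$ on $R^3$ and an open cone of starting points such that (7) holds for every choice of admissible directions.

Proof: For $u\in R^3$, with indices taken modulo 3, put $A=0.045$ and

$$r_i=u_{i-1}-\tfrac12(u_i+u_{i+1})+\tfrac32,\qquad w_i=u_i-u_{i+1}-1,\qquad\Psi(u)=\max_i\,(u_i+A|r_i|).$$

Adding $t(1,1,1)$ to $u$ adds $t$ to $\Psi$. So $\Phi=\sqrt3\,\Psi$ has the required form in orthonormal coordinates whose first axis is along $(1,1,1)$. Let

$$T_i=\{u\mid|r_i|\le0.01,\ |w_i|\le0.75\},$$

and let $K$ be the projection of $T_1\cup T_2\cup T_3$ along that axis. It is compact.

On $T_1$, writing $r=r_1$ and $w=w_1$, we have

$$u_1-u_2=1+w,\qquad u_2-u_3=1-\tfrac w2-r,\qquad r_2=3+\tfrac{3w}4-\tfrac r2,\qquad r_3=\tfrac32-\tfrac{3w}4-\tfrac r2.$$

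Thus $u_1-u_2\ge0.25>A|r_2|$ and $u_1-u_3>1.6>A|r_3|$. By cyclic symmetry, the $i$-th term is the strict maximum in $\Psi$ throughout $T_i$.

Every subgradient of $\Psi$ on $T_1$ is therefore $(1-a/2,\,-a/2,\,a)$ with $|a|\le A$. Its norm is less than $1.024$. Since $1.024\sin1^\circ<0.018$, every admissible ray has the form $u-\lambda v$, where

$$v=(1-a/2,\,-a/2,\,a)+\xi,\qquad\|\xi\|\le0.018.$$

Along this ray $r_2$ decreases at the rate $b=v_1-(v_2+v_3)/2$. We have

$$b\ge1-\tfrac34A-0.018\sqrt{3/2}>0.944,\qquad|v_2|\le0.0405<Ab,\qquad|v_2-v_3|<0.093.$$

So $r_2$ vanishes at $\lambda^*=r_2(u)/b\in(0,3.8)$. At that point,

$$|w_2|=\big|-\tfrac w2-r-\lambda^*(v_2-v_3)\big|\le0.375+0.01+3.8\cdot0.093<0.74.$$

The point lies in the interior of $T_2$, where $\Psi=u_2+A|r_2|$. The one-sided derivatives along the ray there are $-v_2-Ab<0$ and $-v_2+Ab>0$. It is therefore the unique minimizer on the ray.

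By symmetry, every model step from $T_i$ has bounded length and ends in $\{r_{i+1}=0,\ |w_{i+1}|\le0.74\}$. These sets project to a compact subset of the interior of $K$. Lemmas 2 and 1, with $\zeta$ small, now give (7). ∎

The last result covers cones of every width. A *first-order rule* is any deterministic map from the data $(x_j,f(x_j),g(x_j))_{j\le i}$ to a direction in $P_\gamma(x_i)$.

Put $R=\|x_0-x^*\|$. Without an angle test, $N$ iterations of two exact searches each give $f-f^*\le4LR^2/N^2$ on every smooth convex function with a minimizer [7, Theorem 3]. With the test, no such bound tends to zero.

**Theorem 4** Let $\gamma>0$, $\eta=0$ and $N\ge2$. For every first-order rule there is a strictly convex function on $R^{2N+1}$, with $L=1$ and $R=10$, such that the iterates from $x_0=0$ satisfy, for all $i\le N$,

$$f(x_i)-f^*\ge\frac{LR^2}{100},\qquad\|g(x_i)\|^2\ge\frac{L\,[f(x_0)-f^*]}{7N}.$$

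Proof: We answer the rule's queries adversarially, as in [6], and then apply [14, Theorem 4]. That theorem states that triples $(x_i,f_i,g_i)$ come from a $\mu$-strongly convex function with $1$-Lipschitz gradient, $0\le\mu<1$, if and only if, for all $i,j$,

$$f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\frac{\|g_i-g_j\|^2+\mu\|x_i-x_j\|^2-2\mu\langle g_i-g_j,x_i-x_j\rangle}{2(1-\mu)}.\tag{8}$$

For finite data, strict inequality at $\mu=0$ for all $i\ne j$ implies (8) for some $\mu>0$.

Put $\epsilon=N^{-1/2}$. Choose positive lengths $D_{N-1},\dots,D_0$, in that order, with

$$\epsilon\Big(\gamma D_j-\sum_{l>j}D_l\Big)\ge10.\tag{9}$$

Below, $o(1)$ refers to $D_0\to\infty$ with the other lengths fixed. All estimates are uniform over the directions chosen.

Let $p_i$ be the unit direction chosen by the rule, and set $x_{i+1}=x_i+D_ip_i$. Choose a unit vector $e_i$ orthogonal to all $e_j$ and $p_j$ with $j<i$. Give the answers

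$$f_0=7,\quad g_0=e_0,\qquad f_1=5,\quad g_1=e_1,$$

and, for $2\le i\le N$,

$$f_i=3-\frac{2i}N,\qquad g_i=\epsilon e_i+\frac4{D_0}\Big(p_0-\frac{\langle p_0,p_{i-1}\rangle}{\langle e_{i-1},p_{i-1}\rangle}\,e_{i-1}\Big).$$

For large $D_0$, induction and (1) give $\langle e_{i-1},p_{i-1}\rangle\le-\gamma/2$. The second term of $g_i$ thus has norm at most $4(1+2/\gamma)/D_0$, and it is orthogonal to $e_i$. Hence $\|g_i\|\ge\epsilon$. Also $\langle g_i,p_{i-1}\rangle=0$ for all $i\ge1$. Finally, add the triple

$$x_*=-8e_0-6e_1,\qquad f_*=0,\qquad g_*=0.$$

At $\mu=0$ the right side of (8) is at most $1+o(1)$. It is at most $\epsilon^2+o(1)$ if $i,j\ge2$, and at most $\frac12+o(1)$ if one index is $*$. The left side is strictly larger in each case:

- If $j=*$, it equals $f_i\ge1$.
- If $0\le j<i\le N$, it is at least $-6+10$, by (1) and (9).
- If $1\le i<j\le N$ or $(i,j)=(0,1)$, it equals $f_i-f_j+o(1)$. Here $f_i-f_j\ge2\epsilon^2$, and $f_i-f_j\ge2$ when $i\le1$.
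- If $j\ge2$ and $i\in\{0,*\}$, then $\langle g_j,x_i-x_j\rangle=-4+o(1)$, so it is at least $f_i+1-o(1)$.
- If $i=*$ and $j\in\{0,1\}$, it equals $1$.

For large $D_0$ the data therefore come from a strongly convex function with minimizer $x_*$. Since $\langle g_{i+1},p_i\rangle=0$, the point $x_{i+1}$ is the unique result of the exact search. The stated bounds are $f_i\ge1$ and $\|g_i\|^2\ge1/N$. ∎

**Remark 3** Steepest descent guarantees $\min_{i\le N}\|g(x_i)\|^2\le2L[f(x_0)-f^*]/N$. For the gradient stopping test used in [1], it is thus optimal among first-order rules up to a factor $14$, whatever the value of $\gamma$. The condition number in Theorem 4 grows rapidly with $N$, so there is no conflict with Proposition 3.

## CONCLUSIONS

The angle used to ensure convergence also limits its speed. If the search may err by any fixed tolerance, a cone narrower than $45^\circ$ leaves every method with the worst-case order of steepest descent, and any wider cone contains directions that do better. A sequence-breaking parameter $\beta=\cos^2\theta$ above $1/2$ therefore rules out an improvement in order. With exact searches, Algorithm $B_3$ shows that a smaller $\beta$ can be used in practice, reaching order $\sqrt\kappa$, up to a logarithm, at $\beta=\kappa^{-1/2}$.

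Several questions remain. Theorem 1 does not cover $\theta=45^\circ$. For exact searches, the threshold has only been located between $1^\circ$ and $45^\circ$. Above $45^\circ$, we have not determined the true order of $N(\kappa)$, nor whether a first-order rule with a fixed angle can achieve $o(\kappa)$ in all dimensions.
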